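# Long-Run Variance Thresholding without the Time Order: Sparse Covariance Estimation for Gaussian Data with Unknown Local Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Entrywise thresholds for dependent data rely on long-run variances, whose usual estimators must be told which observations are neighbours. We show that this information can be dispensed with. Consider $n$ jointly Gaussian observations of $p$ variables, $n^{\xi}\le p\le\exp(n^{1/5})$, with a well-conditioned joint correlation matrix and square-summable correlations between each observation and the others. The neighbourhoods are unknown, and every variable may have its own dependence. An order-blind estimator, computable in quasi-polynomial time, estimates to any fixed accuracy all long-run variances except those among $O(\log^2 n)$ variables. For any threshold constant above 2, it gives simultaneous confidence intervals, support recovery under a signal condition, and the spectral-norm rate known for independent data. For a shuffled stationary series with $p^{o(1)}$ nonzero covariances per row, polynomial time suffices: either the thresholds for independent data are already valid, or the data reveal enough of the time order to estimate every long-run variance. The resulting noise level is the larger of the long-run and contemporaneous variances. When $\log p\gg\log^3n$, a lower bound for one nonzero covariance shows that no order-blind method can improve this level or the constant 2.

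## 1 Introduction

Thresholding is the standard way to estimate a large sparse covariance matrix. For independent observations, Bickel and Levina (2008) obtained its spectral-norm rate, and Cai and Zhou (2012) proved that rate minimax. Cai and Liu (2011) gave each entry its own threshold and identified 2 as the critical threshold constant. Rates under temporal dependence were derived by Chen, Xu and Wu (2013) and Shu and Nan (2019). Simultaneous inference was studied by Chang, Chen and Wu (2024) and Zhai, Kolar and Wu (2026).

Zhang and Gao (2026) recently showed that dependence can defeat these thresholds however they are tuned. For a Gaussian autoregression whose coordinates differ in persistence, neither universal nor Cai–Liu thresholding recovers the support. Thresholds built from kernel estimates of long-run variances do. They also apply their method to gene expression samples, which have no time order. Such samples can be dependent (Efron, 2009), but a kernel applied in an arbitrary order will generally miss the dependence. Two questions follow.

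- Must every method that ignores the order fail, or only the two that were examined?
- Can long-run variance thresholding be carried out when no times, locations or clusters are recorded?

The closest earlier work learns the dependence among observations by averaging over replicates. Efron (2009), Allen and Tibshirani (2012), Zhou (2014) and Chen and Liu (2018) assume a separable covariance, so that all variables share one dependence matrix. Chen and Liu derive a threshold with a single estimated inflation factor. For regression standard errors, Bai, Choi and Liao (2024) learn unknown clusters by thresholding averages over a panel. DellaVigna, Imbens, Kim and Ritzwoller (2025) threshold averages over auxiliary outcomes, again under separability. Separability excludes the heterogeneity behind Zhang and Gao's counterexample. Moreover, a vanishing fraction of persistent variables can create false positives while being lost in an average over all variables.

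This paper treats heterogeneous dependence, however few variables carry it. A rough calculation suggests why this is possible. Suppose that $k$ independent series are persistent, so that their sample correlations have variance $\theta/n$. The largest of these is about $2\sqrt{\theta\log k/n}$, and the largest in one row is about $\sqrt{2\theta\log k/n}$. For independent observations, the corresponding levels are $2\sqrt{\log p/n}$ and $\sqrt{2\log p/n}$. The ratio is $\sqrt2$ in both cases. Hence the block breaks the global threshold just when its rows break the row threshold, and the offending entries point to the persistent series.

We prove three main results, all for Gaussian data under the conditions of Section 3.

1. For arbitrary unknown local dependence, all but $O(\log^4n)$ of the long-run variances can be estimated in quasi-polynomial time. The remaining ones cause no false positives (Theorems 1 and 2).
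2. With $p^{o(1)}$ nonzero entries per row, support recovery takes polynomial time in two settings. One is a shuffled stationary series (Theorem 4). The other allows any local structure with boundedly many approximate dependence patterns, provided uncorrelated variables are independent across the whole sample (Theorem 3).
3. For one nonzero covariance and $\log p\gg\log^3n$, we find the exact worst-case cost of losing the time order. It is the loss of any variance reduction due to negative autocovariances (Theorem 5).

Section 2 describes the estimators, Section 3 states their properties, Section 4 concludes, and Section 5 contains the proofs. We write $L=\log p$, $\ell=\log n$ and $z_+=\max(z,0)$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $|\cdot|$ is the Euclidean norm or the cardinality. A *pair* $e=\{i,j\}$ consists of two distinct variables. "W.h.p." means with probability tending to one.

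## 2 Methodology

### 2.1 Setting and Method

Let $y_1,\dots,y_n\in\mathbb R^p$ be jointly Gaussian, with common mean $\mu$ and common covariance $\Sigma_y=(\sigma_{ij})$. Put
$$x_{ti}=(y_{ti}-\mu_i)/\sqrt{\sigma_{ii}},\qquad \rho_{ij}(t,u)=Ex_{ti}x_{uj},\qquad r_{ij}=\rho_{ij}(t,t).$$
The products $x_{ti}x_{tj}$ and $x_{ui}x_{uj}$ have covariance
$$c_{ij}(t,u)=\rho_{ii}(t,u)\rho_{jj}(t,u)+\rho_{ij}(t,u)\rho_{ji}(t,u).$$
Three noise levels will appear:
$$\theta_{ij}=\frac1n\sum_{t,u}c_{ij}(t,u),\qquad \theta^c_{ij}=1+r_{ij}^2,\qquad \theta^+_{ij}=\frac1n\sum_{t,u}c_{ij}(t,u)_+ .$$
The first is the standardized long-run variance, and the second is the contemporaneous variance. The third equals the first when the products are nonnegatively correlated, as in a diagonal VAR(1) with nonnegative coefficients.

Let $\hat\sigma_{ij}$ be the sample covariances, with divisor $n$, and $\hat r_{ij}$ the sample correlations. Set $\hat x_{ti}=(y_{ti}-\bar y_i)/\sqrt{\hat\sigma_{ii}}$ and $\hat z_{ij,t}=\hat x_{ti}\hat x_{tj}-\hat r_{ij}$. A *weight matrix* is a symmetric $n\times n$ matrix $W$ with entries in $[0,1]$. Define
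$$\hat\theta_{ij}(W)=\frac1n\sum_{t,u}W(t,u)\hat z_{ij,t}\hat z_{ij,u},\qquad \theta_{ij}(W)=\frac1n\sum_{t,u}W(t,u)c_{ij}(t,u).$$
The choice $W=I$ gives the estimator of Cai and Liu. Weights computed from known times or locations give those of Andrews (1991) and Conley (1999).

We learn a weight matrix $\widehat W$, write $\hat\theta_{ij}=\hat\theta_{ij}(\widehat W)$, and use the thresholds
$$\lambda_{ij}=\delta\sqrt{\hat\sigma_{ii}\hat\sigma_{jj}\max(\hat\theta_{ij},\underline\theta)\,L/n}.$$
Here $\delta>2$ is fixed, and the floor $\underline\theta$ is specified below. The estimator $\widehat\Sigma_y^*$ has diagonal entries $\hat\sigma_{ii}$ and off-diagonal entries $s_{\lambda_{ij}}(\hat\sigma_{ij})$. We require that $s_\lambda(z)=0$ for $|z|\le\lambda$ and that $|s_\lambda(z)-z|\le\lambda$. Hard, soft and adaptive lasso thresholding qualify.

### 2.2 Estimation

Set $m=\lceil\ell^2\rceil$ and $\tau=\ell^{-1/8}$.

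**Search estimators.** A *probe* $S$ is a set of $m$ disjoint pairs. Define
$$\hat w_{te}=\sum_{i\in e}\{\cos\hat x_{ti}-\exp(-1/2)\},\qquad Q_S(t,u)=\frac1m\sum_{e\in S}\hat w_{te}\hat w_{ue}.$$
Let $W_S=\phi(Q_S/\tau)$ entrywise, where $\phi(z)=\min\{1,(z-1)_+\}$. The cosine prevents correlations of opposite signs from cancelling.

Start from $W=I$ and scan a list of probes. At the first probe with $\sum_{t,u}(W_S-W)_+(t,u)\ge\tau n$, replace $W$ by the entrywise maximum of $W$ and $W_S$, and begin a new scan. When a scan accepts nothing, return $\widehat W=W$. We use two lists.

- The *full search* lists all probes and takes $\underline\theta=\tau$.
- The *row search* takes $\underline\theta=1$ and rebuilds its list before each scan. For each $i$, it ranks the variables $j\ne i$ by decreasing $T_{ij}=n\hat r_{ij}^2/[L\max\{\hat\theta_{ij}(W),1\}]$. Each successive complete group of $2m$ variables, paired off consecutively, is a probe.

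**The clock estimator.** This version is intended for time series and takes $\underline\theta=\tau$.

1. For $j\neq i$, let $v_{ij}=[\min\{1,n\hat r_{ij}^2/(\delta L)\}]^{\kappa}$ with $\kappa=L^{3/2}$. Call row $i$ *crowded* if $N_i=\sum_{j\ne i}v_{ij}\ge L^2$.
2. For each crowded row, compute $P_i(t,u)=N_i^{-1}\sum_{j\ne i}v_{ij}\hat x_{tj}\hat x_{uj}$ for $t\ne u$. Call the row a *clock* if, for some $z\ge0$, none of the numbers $|P_i(t,u)|$ lies in $(z,z+\tau]$ and at least one exceeds $z+\tau$.
3. If there is no clock, return $\widehat W=I$. Otherwise take the first clock and its highest such gap, and join $t$ to $u$ when $|P_i(t,u)|$ is above the gap. Let $\operatorname{ecc}(t)$ be the largest graph distance from $t$ within its component. Return
$$\widehat W(t,u)=\big(1-|\operatorname{ecc}(t)-\operatorname{ecc}(u)|/\ell\big)_+ .$$

All three estimators are *order-blind*: permuting the observations does not change them. None uses the sparsity or the constants in the assumptions below.

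## 3 Theoretical Properties

Throughout, for a fixed $\xi>0$,
$$n^\xi\le p\le\exp(n^{1/5}).\tag{1}$$
The model may vary with $n$, but the constants and sequences in the assumptions may not.

### 3.1 Asymptotic properties when $n\to\infty$ and $p\to\infty$

**Assumption 1.** The covariance matrix of the $np$ variables $x_{ti}$ has its eigenvalues in $[M^{-1},M]$.

**Assumption 2.** Let $a(t,u)=\max_{i,j}|\rho_{ij}(t,u)|$. There is a nonincreasing square-summable sequence $(a_k)$ such that, for every $t$, the $k$th largest of $a(t,1),\dots,a(t,n)$ is at most $a_k$.

Assumption 2 says that each observation has few strong neighbours, without identifying them. It allows time series, spatial data, bounded clusters and networks of bounded degree. It requires neither stationarity nor separability. Both assumptions follow from conditions (C1) and (C2) of Chen and Liu (2018) in their separable model.

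**Theorem 1.** *Let (1) and Assumptions 1–2 hold, fix $\delta>2$ and $\eta>0$, and use the full search. There is a nonrandom set $\mathcal E$ of at most $C\log^2n$ variables such that the following hold w.h.p.*

*(a) $|\hat\theta_{ij}-\theta_{ij}|\le\eta$ for every pair not contained in $\mathcal E$, and $\hat\theta_{ij}\le\theta_{ij}^++\eta$ for every pair.*

*(b) $|\hat\sigma_{ij}-\sigma_{ij}|\le\lambda_{ij}$ for every pair.*

*(c) If $\max_i\sigma_{ii}\le M$ and $\max_i\sum_j|\sigma_{ij}|^\iota\le s_1$ for some $\iota\in[0,1)$, with $0^0=0$, then*
$$\|\widehat\Sigma^*_y-\Sigma_y\|_2\le Cs_1(\log p/n)^{(1-\iota)/2}.$$

*The running time is $p^{O(\log^2n)}$.*

Parts (a) and (b) need no sparsity condition beyond Assumption 1. Part (b) includes the pairs whose long-run variances are estimated incorrectly.

### 3.2 Support recovery

Let $\Psi$ be the set of pairs with $\sigma_{ij}\ne0$, and put $\zeta=\sqrt{2\log\max(|\Psi|,1)/\log p}\le2$. Given $\eta>0$, we say that $\widehat\Sigma_y^*$ *recovers the support at noise levels* $\nu_{ij}$ if w.h.p. it sets every pair outside $\Psi$ to zero and retains every pair with
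$$|r_{ij}|\ge(\delta+\zeta+\eta)\sqrt{\nu_{ij}\log p/n}.\tag{2}$$
If all pairs in $\Psi$ satisfy (2), recovery is exact.

**Theorem 2.** *Under the conditions of Theorem 1, $\mathcal E$ can be chosen so that the full search recovers the support at the following noise levels: $\nu_{ij}=\theta_{ij}$ for pairs not contained in $\mathcal E$, and $\nu_{ij}=\theta^+_{ij}$ for the remaining $O(\log^4 n)$ pairs.*

For independent data, the signal condition of Cai and Liu (2011, Theorem 2) has the constant $\delta+2+\eta$. Condition (2) needs no larger constant.

### 3.3 Computation in polynomial time

Let $s_0$ be the largest number of nonzero entries in a row of $\Sigma_y$. Let $R_i=(\rho_{ii}(t,u))_{t,u}$.

**Assumption 3.** For every $\varepsilon>0$, the matrices $n^{-1/2}R_i$ can be covered by $N(\varepsilon)$ Frobenius balls of radius $\varepsilon$, with $N(\varepsilon)$ independent of $n$. If $\sigma_{ij}=0$, then $(y_{ti})_t$ and $(y_{tj})_t$ are independent.

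Separable models satisfy this with $N=1$. The covering condition also holds for hidden bounded clusters in which each variable has its own intraclass correlation.

**Theorem 3.** *Let (1) and Assumptions 1–3 hold, with $s_0=p^{o(1)}$. For fixed $\delta>2$ and $\eta>0$, the row search runs in polynomial time and recovers the support at noise levels $\theta^+_{ij}$.*

For time series we can allow lead–lag relations between uncorrelated variables and obtain a smaller noise level.

**Assumption 4.** After an unknown nonrandom permutation, $y_1,\dots,y_n$ is a stretch of a stationary series with $a(t,u)\le b_{|t-u|}$, where $(b_h)$ is nonincreasing and square-summable.

By Davydov's covariance inequality, this decay follows from the mixing condition of Zhang and Gao (2026).

**Theorem 4.** *Let (1) and Assumptions 1 and 4 hold, with $s_0=p^{o(1)}$. Fix $\delta>2$ and $\eta>0$. The clock estimator runs in polynomial time and has the following properties.*

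*(a) W.h.p., either it finds no clock and coincides off the diagonal with Cai–Liu thresholding, or $\max_{i\ne j}|\hat\theta_{ij}-\theta_{ij}|\le\eta$.*

*(b) W.h.p., $|\hat\sigma_{ij}-\sigma_{ij}|\le\lambda_{ij}$ for every pair, whichever alternative occurs.*

*(c) It recovers the support at noise levels $\max(\theta_{ij},\theta^c_{ij})$.*

**Remark 1.** If $\max_i\sigma_{ii}\le M$, the estimators of Theorems 3 and 4 also have spectral error $O_p(s_0\sqrt{\log p/n})$. Indeed, w.h.p. they have no false positives, and their thresholds and entrywise errors are $O(\sqrt{\log p/n})$.

### 3.4 Comparison with other thresholding methods

The counterexample in Theorems 3 and 4 of Zhang and Gao (2026) satisfies Assumptions 1 and 4. Its nonzero correlations equal $c_a\sqrt{\log p/n}$, with $\theta_{ij}\to1$ and $\zeta\to0$. The clock estimator therefore recovers its support whenever $2<\delta<c_a$. The failure they prove is thus not shared by all order-blind methods.

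The next result identifies what such methods do lose.

**Theorem 5.** *Fix $\theta>0$ and $0<d<2$. Assume (1), and if $\theta<1$ assume also $\log^3n=o(\log p)$. For large $n$ there are stationary Gaussian moving averages $\mathbb P_e$, indexed by the pairs $e$ and satisfying Assumptions 1 and 4, under which*
$$\Psi=\{e\},\qquad\theta_e\to\theta,\qquad\theta_e^c\to1,\qquad r_e=d\sqrt{\max(\theta,1)\log p/n},$$
*such that every order-blind estimator $\widehat\Psi$ has $\min_e\mathbb P_e(\widehat\Psi=\Psi)\to0$. If $\theta\ge1$, this also holds for estimators that know the order.*

For a single pair $\zeta=0$, so Theorem 4 gives recovery for every $d>2$, with $\delta$ close to 2. When the order is known, Lemmas 1 and 2 below with $W(t,u)=(1-|t-u|/\ell)_+$ give recovery once $r_e\ge(2+\varepsilon)\sqrt{\theta\log p/n}$. In this worst-case sense the order has no first-order value when $\theta\ge1$. When $\theta<1$, losing it costs a factor of at least $\theta^{-1/2}$ in signal strength. In particular, the exceptional set in Theorem 1(a) cannot always be removed.

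## 4 Conclusion

For well-conditioned Gaussian data with local dependence, long-run variance thresholding does not require the dependence structure to be known. Dependence carried by enough variables can be learned from them. Dependence carried by fewer variables affects too few entries to break the threshold.

The results are asymptotic, and the tuning sequences were chosen for the proofs. We have not studied finite-sample performance. We leave open non-Gaussian data, polynomial time under Assumptions 1–2 alone, and the case $\theta<1$ of Theorem 5 when $p$ is polynomial in $n$.

## 5 Appendix: Proofs

Constants $c,C>0$ may change from line to line and may depend on all fixed parameters. We take $n$ large. The events considered are invariant under shifts and rescalings of the variables. So, except in the spectral-norm bound, we assume $\mu=0$ and $\sigma_{ii}=1$. Write $X=(x_{ti})$, with columns $x_i$ and rows $x_{t\cdot}$, and put $Z_e=\sqrt n(\hat\sigma_e-\sigma_e)$. A pair is *null* if $\sigma_e=0$.

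We use two standard inequalities for a centred Gaussian vector $g$ with covariance $\Gamma$ (Boucheron, Lugosi and Massart, 2013, Example 2.12 and Theorems 3.20 and 5.6).

**(G1)** If $F=g'Bg$ with $B$ symmetric, then $|F-EF|\le\sqrt{2z\operatorname{Var}F}+2bz$ with probability at least $1-2\exp(-z)$. Here $b=\|\Gamma^{1/2}B\Gamma^{1/2}\|_2\le\sqrt{\operatorname{Var}F}$.

**(G2)** If $F$ is a $K$-Lipschitz function of $g$, then $\operatorname{Var}F\le K^2\|\Gamma\|_2$, and $|F-EF|\le K\sqrt{2z\|\Gamma\|_2}$ with probability at least $1-2\exp(-z)$.

Let $g_1,g_2$ be centred jointly Gaussian vectors with covariances $\Gamma_1,\Gamma_2$. Their cross-covariance is $\Gamma_{12}=\Gamma_1^{1/2}J\Gamma_2^{1/2}$ with $\|J\|_2\le1$. Hence $\operatorname{tr}\Gamma_{12}^2\le\|J\Gamma_2^{1/2}\Gamma_1^{1/2}\|_F^2\le\operatorname{tr}\Gamma_1\Gamma_2$, and
$$\operatorname{Var}(g_1'g_2)=\operatorname{tr}\Gamma_1\Gamma_2+\operatorname{tr}\Gamma_{12}^2\le2\operatorname{tr}\Gamma_1\Gamma_2.\tag{3}$$

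Put $\theta^0_{ij}=n^{-1}\operatorname{tr}R_iR_j$ and $\chi_{ij}=\chi_{ji}=n^{-1}\sum_{t,u}\rho_{ij}(t,u)^2$. The covariance $\Gamma$ of $X$ satisfies $\Gamma^2\preceq M\Gamma$ and $\Gamma\succeq M^{-1}I$. Together with (3), this gives
$$\sum_{u,j}\rho_{ij}(t,u)^2\le M,\qquad\sum_j\chi_{ij}\le M,\qquad M^{-1}\le\theta_{ij}^0\le M,\tag{4}$$
$$|\theta_{ij}-\theta^0_{ij}|\le\chi_{ij},\qquad M^{-2}\le\theta_{ij}\le2\theta_{ij}^0 .\tag{5}$$

**Lemma 1.** *Under (1) and Assumption 1, w.h.p. and uniformly in the indices,*
$$|x_{ti}|\le C\sqrt L,\qquad|\bar x_i|+|\hat\sigma_{ij}-\sigma_{ij}|\le C\sqrt{L/n},\qquad|\hat x_{ti}-x_{ti}|\le CL/\sqrt n.\tag{6}$$
*For any nonrandom nonempty set $\mathcal P$ of pairs, w.h.p.*
$$|Z_e|\le\sqrt{2\theta_e\log|\mathcal P|}+CL^{1/4}\quad\text{for all }e\in\mathcal P.\tag{7}$$
*For null pairs, $Z_e$ may be replaced by $\sqrt n\,\hat r_e$.*

**Proof.** Since $\operatorname{Var}\bar x_i\le M/n$ and $\ell\le L/\xi$, Gaussian tails, (G1) and a union bound give (6). For (7), apply (G1) to $n^{-1/2}x_i'x_j$ with $z=\log|\mathcal P|+\sqrt L$ and $b\le M/\sqrt n$. Centring adds $O(L/\sqrt n)$, as does passing to $\hat r_e$ for a null pair. ∎

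**Lemma 2.** *Under (1) and Assumption 1, let $\mathcal W$ be a nonrandom family of weight matrices with row sums at most $\ell^4$ and $\log|\mathcal W|\le\ell^4L$. Then w.h.p. $|\hat\theta_e(W)-\theta_e(W)|\le\tau$ for all pairs $e$ and all $W\in\mathcal W\cup\{I\}$.*

**Proof.** Clip the $x_{ti}$ at $\pm C\sqrt L$. Let $z_t$ be the product of the clipped values of $x_{ti}$ and $x_{tj}$, minus $r_{ij}$, and put $F=z'Wz/n$. For a large clipping constant, $|EF-\theta_e(W)|\le C\ell^4/n$.

Each of the $2n$ partial derivatives of $F$ is at most $C\ell^4L^{3/2}/n$ in absolute value. By (G2) and a union bound, w.h.p. $|F-EF|\le C\ell^6L^2/\sqrt n=o(\tau)$ for all $e$ and $W$.

Taking $W=I$ shows that $|z|^2\le3n$. By (6), $\max_t|\hat z_{e,t}-z_t|\le CL^{3/2}/\sqrt n\le Cn^{-1/5}$. Since $\|W\|_2\le\ell^4$, we get $|\hat\theta_e(W)-F|\le C\ell^4n^{-1/5}=o(\tau)$. ∎

Define $w_{te}$ and $Q^\circ_S$ like $\hat w_{te}$ and $Q_S$, with $x$ in place of $\hat x$. The cosines of two standard normal variables with correlation $\rho$ have covariance $\exp(-1)(\cosh\rho-1)\in[\rho^2/6,\rho^2/4]$. So $g_e(t,u)=Ew_{te}w_{ue}$ satisfies
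$$\frac13|c_e(t,u)|\le\frac16\sum_{i,j\in e}\rho_{ij}(t,u)^2\le g_e(t,u)\le a(t,u)^2,\tag{8}$$
where the sum has four terms. Let $q_S=m^{-1}\sum_{e\in S}g_e=EQ_S^\circ$ and $K=\lceil\ell L\rceil$.

Put $a_*=\sum_ka_k^2$ and $\omega(z)=\sum_k\min(a_k^2,z)$, so that $\omega(z)\to0$ as $z\downarrow0$. Under Assumption 2, for every $t$,
$$\#\{u:a(t,u)^2>z\}\le a_*/z,\qquad\sum_u\min\{a(t,u)^2,z\}\le\omega(z).\tag{9}$$

A probe chosen from the data can overfit. The next lemma shows that this affects few entries.

**Lemma 3.** *Under (1) and Assumptions 1–2, w.h.p. every probe $S$ has at most $4K^2$ off-diagonal entries with $|Q_S-q_S|>\tau^3$.*

**Proof.** By (6), $|Q_S-Q_S^\circ|\le\tau^3/2$. Join $t\ne u$ if $|Q^\circ_S-q_S|(t,u)>\tau^3/2$. A graph containing neither a matching nor a star with $K$ edges has at most $2K^2$ edges. It therefore suffices to exclude these two configurations.

In either configuration, suitable signs give
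$$\sum\pm(Q_S^\circ-q_S)(t,u)>K\tau^3/2=K\ell^{-3/8}/2,\tag{10}$$
where the sum is over its edges. There are at most $p^{2m}(2n^2)^K\le\exp(CKm/\ell)$ choices of probe, edges and signs.

For a matching, the sum in (10) is centred and $8\sqrt{K/m}$-Lipschitz in $X$. By (G2) and a union bound, w.h.p. all such sums are at most $CK/\sqrt\ell$.

For a star with centre $t$, write $w_u=(w_{ue})_{e\in S}$. Since $|w_t|\le4\sqrt m$, the sum is at most $4m^{-1/2}|\sum_u\pm w_u|+a_*$. The norm here is $\sqrt{2K}$-Lipschitz. Its mean is at most $\sqrt{2MKm}$, because each of the $m$ coordinates is centred with variance at most $2MK$. By (G2) and a union bound, w.h.p. all such sums are at most $C\sqrt K+CK/\sqrt\ell+a_*\le CK/\sqrt\ell$.

Both bounds contradict (10). ∎

Let $V_S=\phi(q_S/\tau)$. Let $\mathcal V$ be the nonrandom family of entrywise maxima $\max(I,V_{S_1},\dots,V_{S_r})$ with $0\le r\le\ell$. We measure the dependence of $e$ that $V$ misses by
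$$D_e(V)=\frac1n\sum_{t,u}\{1-V(t,u)\}g_e(t,u).$$

**Lemma 4.** *Under (1) and Assumptions 1–2, there is a nonrandom $\varepsilon_n\to0$ such that the following holds w.h.p. for either search. At most $\ell$ probes are accepted, and some $V\in\mathcal V$ satisfies:*

*(i) $\max_e|\hat\theta_e-\theta_e(V)|\le\varepsilon_n$;*

*(ii) $m^{-1}\sum_{e\in S}D_e(V)\le\varepsilon_n$ for every probe $S$ in the final list.*

**Proof.** Let $G=\{(t,u):a(t,u)^2>\tau/2\}$. By (9), $G$ has at most $2a_*/\tau$ entries per row. Off the diagonal and outside the exceptional entries of Lemma 3, we have $|W_S-V_S|\le\tau^2$, and both matrices vanish outside $G$.

After $r$ acceptances, therefore, $r\tau n\le2a_*n/\tau+4K^2r$. Since $K^2=o(\tau n)$, this forces $r\le4a_*/\tau^2\le\ell$.

Let $V\in\mathcal V$ correspond to the accepted probes. Then $\widehat W-V$ is the sum of two symmetric matrices. One has spectral norm at most $2a_*\tau$. The other has at most $4K^2\ell$ nonzero entries, each bounded by 1. We have $|\hat z_e|^2\le3n$ by Lemma 2 and $\max_t|\hat z_{e,t}|\le CL$ by (6). Hence
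$$|\hat\theta_e(\widehat W)-\hat\theta_e(V)|\le C\tau+C\ell^3L^4/n\le C\tau.$$
The family $\mathcal V$ satisfies the conditions of Lemma 2, and (i) follows.

A probe $S$ in the final list was rejected, so the same comparison gives
$$\sum_{t,u}(V_S-V)_+\le\tau n+2\tau^2|G|+4K^2(\ell+1)\le C\tau n.$$
Where $q_S\ge2\tau$, we have $V_S=1$ and $(1-V)q_S\le(V_S-V)_+$. Elsewhere $(1-V)q_S\le\min(a^2,2\tau)$. The average in (ii) is thus at most $C\tau+\omega(2\tau)$. ∎

**Proof of Theorem 1.** Call $V\in\mathcal V$ *saturated* if the inequality in Lemma 4(ii) holds for all probes. The matrix supplied by Lemma 4 for the full search is saturated.

For saturated $V$, take a maximal family of disjoint pairs with $D_e(V)>\varepsilon_n$. It has fewer than $m$ members. Its union $U(V)$ has fewer than $2m$ variables and meets every pair with $D_e(V)>\varepsilon_n$.

To apply (7), we need one set that works for all saturated $V$. We find it by an increment argument in the style of Frieze and Kannan (1999). Fix $\varepsilon>0$. We claim that there is a nonrandom set $U$ with $|U|\le Cm$ such that
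$$D_e(V)\le\varepsilon\quad\text{whenever $V$ is saturated and }e\cap U=\emptyset.\tag{11}$$

Suppose that saturated $V_1,\dots,V_r$ have been chosen, starting with $r=0$. If (11) fails for $U=\bigcup_{k\le r}U(V_k)$, choose a saturated $V_{r+1}$ and a pair $e$ witnessing the failure. Put $F_0=0$ and $F_r=\max_{k\le r}(1-V_k)$ entrywise. Then
$$F_{r+1}-F_r\ge(1-V_{r+1})-\sum_{k\le r}(1-V_k).$$
Since $e$ avoids each $U(V_k)$ with $k\le r$, it follows that
$$\frac1n\sum_{t,u}(F_{r+1}-F_r)g_e>\varepsilon-r\varepsilon_n .$$
Choose $z>0$ with $\omega(z)\le\varepsilon/2$. Using $0\le F_{r+1}-F_r\le1$, (8) and (9), we obtain
$$\frac1n\sum_{a(t,u)^2>z}(F_{r+1}-F_r)(t,u)\ge\varepsilon/2-r\varepsilon_n.$$
The left sides add up, over all steps, to at most $a_*/z$. For large $n$, the construction therefore stops within $1+4a_*/(z\varepsilon)$ steps. This proves (11).

Let $\mathcal E=U\cup\{j:\chi_{ij}>\varepsilon\text{ for some }i\in U\}$. By (4), $|\mathcal E|\le(1+M/\varepsilon)|U|$. Take a saturated $V$ and a pair $\{i,j\}$ with $j\notin\mathcal E$.

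If $i\notin U$, then (8) and (11) give $|\theta_{ij}-\theta_{ij}(V)|\le3\varepsilon$. If $i\in U$, pair $j$ with another variable outside $U$ to get $n^{-1}\sum(1-V)\rho_{jj}^2\le6\varepsilon$. Cauchy–Schwarz then gives
$$|\theta_{ij}-\theta_{ij}(V)|\le\sqrt{6\varepsilon\chi_{ii}}+\chi_{ij}\le\sqrt{6M\varepsilon}+\varepsilon.$$
For every pair, $\theta_e(V)\le\theta_e^+$. By Lemma 4(i), part (a) thus holds with any prescribed tolerance $\eta_1\in(0,\eta]$, once $\varepsilon$ is small.

Applying (7) to all pairs gives $|Z_e|\le2\sqrt{\theta_eL}+CL^{1/4}$. Applying it to the pairs inside the nonrandom set $\mathcal E$ gives $|Z_e|\le CL^{1/4}=o(\sqrt{\tau L})$ for those pairs. Since $\delta>2$ and $\theta_e\ge M^{-2}$, a small $\eta_1$ ensures that w.h.p.
$$|\hat\sigma_e-\sigma_e|\le(1-c)\lambda_e\quad\text{for all }e.$$
This proves (b).

For (c), return to the original scale. Since $\theta_e^+\le2a_*$, we have $\lambda_e\le C\sqrt{L/n}$. If $|\sigma_e|\le c\lambda_e$, the estimate is zero. Otherwise its error is at most $2\lambda_e$. In both cases the error is at most
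$$C\min(|\sigma_e|,\sqrt{L/n})\le C|\sigma_e|^\iota(L/n)^{(1-\iota)/2}.$$
By (6), the diagonal obeys the same bound. Bounding the spectral norm by the largest absolute row sum proves (c).

Finally, there are at most $p^{2m}$ probes and always at most $n/\tau$ acceptances, which gives the running time. ∎

**Proof of Theorem 2.** Theorem 1(b) excludes false positives. Apply (7) to $\Psi$. Since $\nu_e\ge\theta_e\ge M^{-2}$, w.h.p. every pair satisfying (2) has
$$\sqrt n|\hat\sigma_e|\ge(\delta+\eta-o(1))\sqrt{\nu_eL},\qquad\sqrt n\lambda_e\le(\delta+o(1))\sqrt{(\nu_e+\eta_1)L}.\tag{12}$$
For small $\eta_1$ we get $|\hat\sigma_e|>\lambda_e$, so the thresholded entry is nonzero. ∎

**Lemma 5.** *Let (1) and Assumption 1 hold, and fix $\varepsilon>0$. Let a variable $i$ and a set $B$ of $p^\beta$ variables be nonrandom, with $\beta\ge2\varepsilon$. Suppose $M^{-1}\le\vartheta\le\min_{j\in B}\theta_{ij}^0$. Then w.h.p. at least $p^\varepsilon$ variables $j\in B\setminus\{i\}$ satisfy $n\hat r_{ij}^2\ge2\vartheta(\beta-2\varepsilon)L$.*

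**Proof.** Let $B'=\{j\in B:\chi_{ij}\le1/L\}$. This set excludes $i$, and $|B'|\ge p^\beta/2$ by (4). Let $H$ be the centring projection and $R_{ij}=(\rho_{ij}(t,u))_{t,u}$.

Given $x_i$, the variables $\sqrt n\hat\sigma_{ij}=n^{-1/2}x_i'Hx_j$, $j\in B'$, are jointly Gaussian. Their conditional covariance has norm at most $M\hat\sigma_{ii}$, and their conditional variances are
$$n^{-1}x_i'H(R_j-R_{ij}'R_i^{-1}R_{ij})Hx_i.$$
Each of these quadratic forms has mean $\theta^0_{ij}+O(\chi_{ij}+1/n)$ and a matrix of norm at most $M/n$. By (G1), w.h.p. they all exceed $\vartheta-o(1)$, and $\hat\sigma_{ii}\le2$. Condition on such an $x_i$.

Put $z=\sqrt{2\vartheta(\beta-2\varepsilon)L}$ and
$$F=\sum_{j\in B'}\min\{1,(\sqrt n|\hat\sigma_{ij}|-z-1)_+\}^2.$$
A nonzero mean only increases a two-sided Gaussian tail. Bounding each term below by the indicator of $\sqrt n|\hat\sigma_{ij}|\ge z+2$ gives $E(F\mid x_i)\ge p^{2\varepsilon-o(1)}$.

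The function $\sqrt F$ is 1-Lipschitz in $(\sqrt n\hat\sigma_{ij})_j$, so its conditional variance is at most $2M$. Chebyshev's inequality gives $F\ge p^\varepsilon$ w.h.p. Every $j$ contributing to $F$ has $\sqrt n|\hat r_{ij}|\ge z$, by (6). ∎

**Classes of variables.** The next two proofs use a common partition. The covering condition in Assumption 3 also holds under Assumption 4. Indeed, the autocorrelations $\gamma_i$ lie in the compact set of square-summable sequences with $|\gamma(h)|\le b_{|h|}$, and $n^{-1}\|R_i-R_j\|_F^2\le\sum_{|h|<n}\{\gamma_i(h)-\gamma_j(h)\}^2$.

Fix a small $\varepsilon>0$. By (4) and Cauchy–Schwarz, we can split the variables into boundedly many nonrandom classes with the following property. For any classes $A,B$ and any weight matrix $V$, the quantity
$$\theta_{ij}^0(V)=\frac1n\sum_{t,u}V(t,u)\rho_{ii}(t,u)\rho_{jj}(t,u)$$
varies by at most $\varepsilon$ over $A\times B$. Write $|A|=p^{\beta_A}$ and $\vartheta_{AB}=\min_{A\times B}\theta^0_{ij}$. Fix one representative of each class. Constants multiplying $\varepsilon$ below do not depend on $\varepsilon$.

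**Proof of Theorem 3.** Each list has at most $p^2$ probes, so the running time is polynomial. Take $V$ from Lemma 4 and put $v_{AB}=\min_{A\times B}\max\{\theta^0_{ij}(V),1\}$. Null pairs have $\theta_{ij}=\theta^0_{ij}$ and $\theta_{ij}(V)=\theta_{ij}^0(V)$. For null pairs in $A\times B$, therefore,
$$|\max(\hat\theta_{ij},1)-v_{AB}|\le2\varepsilon.\tag{13}$$
We claim that w.h.p., for all classes $A$ and $B$,
$$2\vartheta_{AB}(\beta_B-2\varepsilon)\le\delta(v_{AB}+2\varepsilon).\tag{14}$$

Work on the event that Lemma 5 holds for every representative and every class with $\beta_B\ge2\varepsilon$, and that (7) holds for the row of every representative. Suppose (14) fails, and let $i$ represent $A$. By Lemma 5 and (13), at least $p^\varepsilon-s_0$ variables have $T_{ij}>\delta$ in the final ranking of row $i$. Since $ms_0=o(p^\varepsilon)$, some probe in the final list consists entirely of variables $j$ with $T_{ij}>\delta$ and $\sigma_{ij}=0$.

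For these $j$, (7) gives $n\hat r_{ij}^2\le(2+o(1))\theta_{ij}L$. Hence $\theta_{ij}\ge(\delta/2-o(1))\max(\hat\theta_{ij},1)$, and so $\theta_{ij}-\theta_{ij}(V)\ge(\delta-2)/4$. By Cauchy–Schwarz and (8), every pair $e$ containing such a $j$ has
$$6MD_e(V)\ge(\delta-2)^2/16 .$$
This contradicts Lemma 4(ii) and proves (14).

Now apply (7) to each block $A\times B$, and use (14) for both $(A,B)$ and $(B,A)$. Null pairs in the block satisfy
$$n\hat r_{ij}^2/L\le2(\vartheta_{AB}+\varepsilon)(\beta_A+\beta_B)+o(1)\le2\delta v_{AB}+C\varepsilon.$$
Since $2\delta<\delta^2$ and $v_{AB}\ge1$, this is below $\delta^2(v_{AB}-2\varepsilon)$ for small $\varepsilon$. By (13), there are no false positives.

Finally, $\max(\hat\theta_e,1)\le\theta_e^++o(1)$ for all pairs, so (12) applies with $\nu_e=\theta_e^+$. ∎

From now until the end of the proof of Theorem 4, label the observations in their true order. For a crowded row, put $\bar\gamma_i(h)=N_i^{-1}\sum_{j\ne i}v_{ij}\gamma_j(h)$.

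**Lemma 6.** *Under (1) and Assumptions 1 and 4, w.h.p. $|P_i(t,u)-\bar\gamma_i(t-u)|\le\tau^2$ for all crowded rows $i$ and all $t\ne u$.*

**Proof.** We use a leave-two-out argument. Fix $t\neq u$, and write $X=X^\parallel+X^\perp$ with $X^\parallel=E(X\mid x_{t\cdot},x_{u\cdot})$. Then $X^\perp$ is independent of these two rows. By Assumption 1, for every $j$,
$$E|X_j^\parallel|^2\le M\sum_{t',k}\{\rho_{jk}(t',t)^2+\rho_{jk}(t',u)^2\}\le4M^2.$$
The last step uses stationarity and the first bound in (4) at times $1$ and $n$.

Put $\sigma_{ij}^\perp=n^{-1}(X_i^\perp)'HX_j^\perp$. Then
$$n(\hat\sigma_{ij}-\sigma_{ij}^\perp)=(X_i^\parallel)'Hx_j+(X_i^\perp)'HX_j^\parallel .$$
The mean of the right side is $E(X_i^\parallel)'HX_j^\parallel=O(1)$, and its variance is $O(1)$ by (3). By (G1), w.h.p. $|\hat\sigma_{ij}-\sigma^\perp_{ij}|\le CL/n$ for all $i,j,t,u$.

Define $v^\perp_{ij}$ and $N_i^\perp$ using $\sigma^\perp_{ij}$ in place of $\hat r_{ij}$. If either $n\hat r_{ij}^2$ or $n(\sigma_{ij}^\perp)^2$ is at least $\delta L/2$, their ratio is $1+O(\sqrt{L/n})$. Otherwise both weights are at most $2^{-\kappa}\le p^{-2}$. Since $\kappa\sqrt{L/n}\le n^{-1/10}$,
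$$|v_{ij}-v_{ij}^\perp|\le Cn^{-1/10}v_{ij}^\perp+p^{-2}.\tag{15}$$
In particular, $N_i^\perp=(1+o(1))N_i$ for crowded rows.

Conditionally on $X^\perp$, apply (G1) to $\sum_jv^\perp_{ij}x_{tj}x_{uj}$ and to $\sum_jv^\perp_{ij}(x_{tj}^2+x_{uj}^2)$. Their variances are $O(N_i^\perp)$, and $b=O(1)$. So w.h.p., for all $i,t,u$, they are within $C(\sqrt{N_i^\perp L}+L)$ of their means, which are $\sum_jv_{ij}^\perp\gamma_j(t-u)$ and $2N_i^\perp$.

For a crowded row, these two bounds and (15) give
$$\Big|N_i^{-1}\sum_jv_{ij}\{x_{tj}x_{uj}-\gamma_j(t-u)\}\Big|\le C(L^{-1/2}+n^{-1/10})=o(\tau^2).$$
Replacing $x$ by $\hat x$ adds $O(n^{-1/5})$. ∎

Recovering positions from graph distances is a familiar idea (Tenenbaum, de Silva and Langford, 2000). Here the eccentricity recovers time folded about its midpoint, even if the graph is disconnected.

**Lemma 7.** *Under the conditions of Lemma 6, there is a nonrandom $\varepsilon_n\to0$ such that w.h.p., if a clock exists, then $\max_e|\hat\theta_e-\theta_e|\le\varepsilon_n$.*

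**Proof.** By Lemma 6, the values $|P_i(t,u)|$ at a given lag differ by at most $2\tau^2<\tau$. They therefore lie on the same side of the gap. So the graph joins $t$ and $u$ exactly when $|t-u|\in\mathcal H$, for a nonempty set $\mathcal H$ of lags. Its largest element $h$ has $b_h\ge\tau/2$. Since $hb_h^2\le\sum_kb_k^2$, we get $h\le C\ell^{1/4}$.

Put $d(t)=\max(t-1,n-t)$. We claim that
$$|\operatorname{ecc}(t)-d(t)/h|\le2h.\tag{16}$$
No edge is longer than $h$, and the component of $t$ contains its residue class modulo $h$. Hence $\operatorname{ecc}(t)\ge d(t)/h-1$.

Conversely, let $u$ be in the component of $t$. Both $u-t$ and $t-u$ lie in the subgroup of $\mathbb Z/h\mathbb Z$ generated by $\mathcal H$. Each is therefore congruent to a sum of fewer than $h$ elements of $\mathcal H$. Walking from $t$ towards the farther endpoint, we reach the residue class of $u$ in fewer than $h$ steps, moving at most $h^2$. At most $|t-u|/h+h$ further steps of length $h$ reach $u$. This proves (16).

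The map $d$ is at most two-to-one, so (16) bounds the row sums of $\widehat W$ by $Ch(\ell+h)\le\ell^4$. Also, $\widehat W$ is determined by $\mathcal H$, which has at most $2^{C\ell^{1/4}}$ possible values. Lemma 2 therefore applies. Finally, (16) gives $1-\widehat W(t,u)\le(|t-u|+4h)/\ell$, whence
$$|\theta_e-\theta_e(\widehat W)|\le2\sum_{k\in\mathbb Z}b_{|k|}^2\min\{1,(|k|+C\ell^{1/4})/\ell\}\to0.\qquad∎$$

**Proof of Theorem 4.** Every step of the estimator takes polynomial time, and Lemma 7 gives (a). If a clock is found, (b) follows from Lemma 7 and (7). If none is found, Lemma 2 gives $\hat\theta_e=\theta_e^c+o(1)\ge1-o(1)$ uniformly.

To finish (b), we show that each model falls into one of two cases. In the first, the Cai–Liu thresholds are valid w.h.p. In the second, a clock is found w.h.p.

*Case 1: $2\vartheta_{AB}(\beta_B-2\varepsilon)\le\delta$ for all classes $A,B$.* Pairs in $A\times B$ with $\chi_{ij}\le\varepsilon$ have $\theta_{ij}\le\vartheta_{AB}+2\varepsilon$. By (7), they satisfy
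$$Z_{ij}^2/L\le2(\vartheta_{AB}+2\varepsilon)(\beta_A+\beta_B)+o(1)\le2\delta+C\varepsilon.$$
By (4), the block has at most $M|B|/\varepsilon$ other pairs. By (5), these have $\theta_{ij}\le2(\vartheta_{AB}+\varepsilon)$. Applying (7) to them alone gives
$$Z_{ij}^2/L\le4(\vartheta_{AB}+\varepsilon)\beta_B+o(1)\le2\delta+C\varepsilon.$$
For small $\varepsilon$ we have $2\delta+C\varepsilon<\delta^2$. So (b) also holds when no clock is found.

*Case 2: $2\vartheta_{AB}(\beta_B-2\varepsilon)>\delta$ for some $A,B$.* Let $i$ represent $A$. By Lemma 5, w.h.p. $N_i\ge p^\varepsilon$, so row $i$ is crowded.

Put $\theta_*=(2+\delta)/4\in(1,\delta/2)$, and apply (7) to row $i$. Null pairs with $\theta_{ij}\le\theta_*$ have $v_{ij}\le\exp(-c\kappa)$, so their total weight is $o(1)$. At most $s_0+ML=o(N_i)$ variables have $\sigma_{ij}\neq0$ or $\chi_{ij}>1/L$. All remaining variables have $\theta^0_{ij}\ge\theta_*-1/L$. As every $\theta^0_{ij}$ is positive,
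$$\theta_*-o(1)\le N_i^{-1}\sum_jv_{ij}\theta_{ij}^0=1+2\sum_{h=1}^{n-1}(1-h/n)\gamma_i(h)\bar\gamma_i(h).$$

Let $z=\max_{1\le h<n}|\bar\gamma_i(h)|$. The last sum is at most $\sum_hb_h\min(b_h,z)$, which tends to zero with $z$. Hence $z\ge c_1$ for a constant $c_1>0$.

Only boundedly many lags have $|\bar\gamma_i(h)|>c_1/2$. So $(c_1/2,c_1)$ contains an interval of length bounded below that is free of the values $|\bar\gamma_i(h)|$. By Lemma 6, and since $\tau\to0$, row $i$ is a clock. This completes the proof of (b).

Part (b) excludes false positives. In both alternatives $\hat\theta_e\le\max(\theta_e,\theta^c_e)+o(1)$, so (12) proves (c). ∎

The last lemma says that a shuffled bivariate series is not much more likely than an independent sample to fall in any given set. See Han and Niles-Weed (2024) for related comparisons of permutation mixtures. The lattice smoothing step is standard in cryptography (Peikert, 2010).

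**Lemma 8.** *Let $x_1,\dots,x_n$ come from a centred, stationary, $q$-dependent bivariate Gaussian series, with $q$ fixed and spectral eigenvalues in a fixed compact subset of $(0,\infty)$. Let $\tilde x_1,\dots,\tilde x_n$ be independent with the same marginal law. Uniformly over permutation-invariant $F$ with values in $[0,1]$,*
$$EF(x)\le\exp(C\ell^3)\,EF(\tilde x)+o(1).$$

**Proof.** For a small fixed $v>0$, write $x_t=u_t+\epsilon_t$. Here $(u_t)$ is stationary, Gaussian and $q$-dependent, and the $\epsilon_t$ are independent $N(0,2vI)$ vectors, independent of $(u_t)$. Let $\varphi_v$ be the $N(0,vI)$ density, and let $\Lambda=h\mathbb Z^2$ with $h^2=\pi^2v/(2\ell)$.

Given $(u_t)$, draw independent labels $J_t\in\Lambda$ with probabilities proportional to $\varphi_v(k-u_t)$. Let $x^*_t$ be $J_t$ plus independent $N(0,vI)$ noise. Poisson summation gives $h^2\sum_{k\in\Lambda}\varphi_{v'}(k-z)=1+O(n^{-2})$, uniformly in $z$, for $v'\in\{v/2,v\}$. Also,
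$$\varphi_v(k-u)\varphi_v(x-k)=\varphi_{2v}(x-u)\,\varphi_{v/2}\{k-(x+u)/2\}.$$
So $x_t^*$ has conditional density $\varphi_{2v}(x-u_t)\{1+O(n^{-2})\}$. The joint densities of $x^*$ and $x$ thus agree up to a factor $1+O(1/n)$. The same holds for $\tilde x$, using independent $u_t$.

By permutation invariance, $E\{F(x^*)\mid J\}$ is a function of the label counts $N=(N_k)$ alone. It is the same function in both models. In the independent model, $N$ is multinomial with probabilities $\pi_k=P(J_1=k)$.

Let $\Lambda_0$ consist of the lattice points in a disc of radius $C\sqrt\ell$, chosen so that $\pi(\Lambda\setminus\Lambda_0)\le n^{-2}$. Then $|\Lambda_0|\le C\ell^2$. In the dependent model, $\operatorname{Var}N_k\le(2q+1)n\pi_k$. By Markov's inequality, w.h.p. $N$ is supported on $\Lambda_0$ and
$$\sum_{k\in\Lambda_0}(N_k-n\pi_k)^2/(n\pi_k)\le\ell^3.$$

By the method of types (Cover and Thomas, 2006, Theorem 11.1.4), each such $N$ has multinomial probability at least
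$$(n+1)^{-|\Lambda_0|}\exp\{-n\,\mathrm{KL}(N/n\,\|\,\pi)\}\ge\exp(-C\ell^3),$$
where we bounded the Kullback–Leibler divergence by the $\chi^2$ divergence. Its probability in the dependent model is at most 1. Summing over these $N$ proves the lemma. ∎

**Proof of Theorem 5.** Consider centred Gaussian laws $\mathbb P_0$ and $\mathbb Q$ with covariances $\Gamma_0$ and $\Gamma$. Let $\mu_k$ be the eigenvalues of $\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}-I$, and suppose that
$$\max_k|\mu_k|\to0,\qquad\sum_k\mu_k^2=(2d^2+o(1))L.\tag{17}$$
For fixed $\alpha\in(1,4/d^2)$, direct integration gives
$$E_0(d\mathbb Q/d\mathbb P_0)^\alpha=\prod_k(1+\mu_k)^{-(\alpha-1)/2}\{1-(\alpha-1)\mu_k\}^{-1/2}=p^{\alpha(\alpha-1)d^2/2+o(1)}.$$
By Hölder's inequality, any event $\mathcal A$ with $\mathbb P_0(\mathcal A)\le4/p^2$ has
$$\mathbb Q(\mathcal A)\le p^{(\alpha-1)(d^2/2-2/\alpha)+o(1)}\le p^{-c}.\tag{18}$$

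The events $\mathcal A_e=\{\widehat\Psi=\{e\}\}$ are disjoint. So for any $\mathbb P_0$, some pair $e$ has $\mathbb P_0(\mathcal A_e)\le4/p^2$. Below, spectral densities are normalized so that unit white noise has density 1.

*Case 1: $\theta\ge1$.* Choose a positive even trigonometric polynomial $f$ with mean 1 and mean square $\theta$. A convex combination of 1 and a Fejér kernel will do. Under $\mathbb P_0$, the coordinates are independent series with spectral density $f$. Under $\mathbb P_e$, the pair $e$ also has cross-spectrum $(r_e/\theta)f^2$. This model has the stated properties.

Let $T(f)$ be the $n\times n$ Toeplitz matrix of $f$. The nonzero $\mu_k$ are $\pm r_e/\theta$ times the eigenvalues of $T(f)^{-1}T(f^2)$. The matrix $T(f^2)-T(f)^2$ has bounded rank and norm. Hence $\sum_k\mu_k^2=2(r_e/\theta)^2\{n\theta+O(1)\}$, which gives (17). Now (18) applies with $\mathbb Q=\mathbb P_e$, for any estimator.

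*Case 2: $\theta<1$.* Choose an even real trigonometric polynomial $g$ with mean 0, mean square $1-\theta$ and $\max|g|<1$. A rescaled Fejér mean of the sign of the cosine will do. Under $\mathbb P_e$, give the pair $e$ the spectral matrix
$$\begin{pmatrix}1+g&r_e\\ r_e&1-g\end{pmatrix},$$
and let the other coordinates be independent unit white noises. Then $\theta_e$ tends to the mean of $1-g^2$, which is $\theta$, and the other stated properties hold.

Let $\mathbb Q$ make the observations independent with the same marginal law. Let $\mathbb P_0$ make them independent $N(0,I)$. The nonzero $\mu_k$ are $\pm r_e$, each $n$ times, so (17) holds.

If $\widehat\Psi$ is order-blind, integrating the indicator of $\mathcal A_e$ over the other $p-2$ coordinates leaves a permutation-invariant function. Lemma 8 and (18) give
$$\mathbb P_e(\mathcal A_e)\le\exp(C\ell^3)p^{-c}+o(1)\to0.\qquad∎$$
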